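# Optimal Pricing for Tandem Queues: Beating the Worst-Case Convergence Rate of a Static Price Is #P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a line of exponential stations with finite buffers, Poisson arrivals and utilization $\rho=\lambda\sum_j1/\mu_j<1$. Suk and Wang showed that a static price which ignores congestion is optimal up to an error exponentially small in the first buffer size $B_1$. We show that no efficiently computable dynamic policy has a better worst-case exponential rate, unless $\mathrm P=\mathrm P^{\#\mathrm P}$. The relative optimality gap of the static price is at most $\rho^{B_1+1}$. For every fixed rational $\rho\in(0,1)$ and every $\varepsilon\in(0,1)$, guaranteeing a gap of $\rho^{B_1}2^{-B_1^{\varepsilon}}$ with a deterministic pricing rule is #P-hard. This holds with two prices and unary buffer sizes, when the number of stations is part of the input. We also characterize exactly when a static price is optimal, and prove that deciding this is #P-hard. So is computing, to a prescribed number of bits, the stationary probability that the line is empty.

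## 1. Introduction

A tandem line with finite buffers is a standard model of a service delivered in stages. A provider who controls entry by quoting prices faces a Markov decision process (MDP) whose state space grows exponentially with the number of stations.

**The static benchmark.** Suk and Wang (2017) avoid this MDP by always quoting the price that would be best if no customer were lost. They call this the *simple static policy*. They prove that when $\rho<1$ and $B_1$ is large, its relative optimality gap is at most $c\,p^{B_1-1}$, with constants $c$ and $p<1$ that depend on the rates.

**Performance versus computation.** An optimal dynamic policy has gap zero, so any limit on improving this bound with dynamic prices must be computational. A large state space does not establish such a limit. A Jackson network, for instance, has infinitely many states and an explicit stationary law. We therefore ask two questions:

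- Can a dynamic policy that spends polynomial time on each quote guarantee a better exponential rate?
- Can the provider at least recognize efficiently when a static price is exactly optimal?

### 1.1. Our Contributions

**A motivating example.** Take two stations without buffers, with $\lambda=1$ and $\mu_1=\mu_2=4$. The prices are $1$ and $1+u$, and a reservation price equals each of them with probability $1/2$. Under the static price $1$, the states $(0,0),(0,1),(1,0),(1,1)$ have stationary weights $16,4,5,1$, and the revenue rate is $10/13$. Raising the price in state $(0,1)$ changes the weights to $32,8,9,1$ and the revenue rate to $(18+2u)/25$.

The change pays exactly when $u>8/13$. This threshold is the probability that the line is empty under the static price. We show that the same identity holds in every line, and that this probability is hard to compute.

**Summary of main contributions.**

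1. For every line and every load, two numbers determine whether a static price is optimal: its blocking probability and its probability of an empty line (Theorem 1).
2. Fix a rational utilization $\rho<1$ and let the number of stations vary. Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no deterministic polynomial-time pricing rule guarantees a gap of $\rho^{B_1}2^{-B_1^\varepsilon}$ (Theorem 2). The simple static policy guarantees $\rho^{B_1+1}$, so its worst-case base is the best possible.
3. On the same class of lines, it is #P-hard to decide whether static pricing is optimal. It is also #P-hard to compute the optimal revenue rate, or the probability of an empty line, to a prescribed number of bits (Theorem 3).

### 1.2. Literature Review

**Static pricing for queues.** Paschalidis and Tsitsiklis (2000) prove asymptotic optimality of static prices in large loss systems. Constant-factor guarantees are known for reusable resources (Besbes et al. 2022), $M/M/C$ queues (Bergquist and Elmachtoub 2026) and vehicle-sharing networks (Elmachtoub and Shi 2026). Tandem lines are studied further by Wang et al. (2019) and Suk and Wang (2021). Closest to Theorem 1 is the work of Wang et al. (2020), who give conditions for a static price to be optimal with two stations and no intermediate buffer.

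**Complexity and exact analysis.** Papadimitriou and Tsitsiklis (1999) prove that optimal control of closed multiclass networks is EXP-complete. Their construction uses routing and scheduling among classes, neither of which is available here.

Our proof draws on several existing ideas:

- Light-traffic expansions are developed by Reiman and Simon (1989) and, for exclusion processes, by Szavits-Nossan et al. (2018).
- Our determinants are of the type introduced by Schütz (1997) and developed for queues by Dieker and Warren (2008).
- Lemma 1 is a duality in the spirit of Siegmund (1976).
- Lemma 2 combines the idea of Burke (1956) with a product-form modification, a technique used by van Dijk and Lamond (1988).
- The marked copies in Section EC.2 adapt the 4-PARTITION reduction of Garey and Johnson (1979).

**Positioning.** We know of no earlier computational lower bound for pricing a single-class tandem line. Apart from elementary Markov chain theory, the only result we use without proof is that counting the perfect matchings of a bipartite graph is #P-hard (Valiant 1979).

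### 1.3. Outline of This Paper

Section 2 gives the model and Section 3 states the results. Section 4 proves the optimality criterion, Section 5 proves the hardness results, and Section 6 concludes. The algebraic part of the reduction appears in the supporting proofs after the references.

## 2. System Description and MDP Formulation

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, and $z(S)=\sum_{j\in S}z_j$ for $S\subseteq[n]$. The unit vectors are $\mathbf e_j$, the all-zero and all-one vectors are $\mathbf 0$ and $\mathbf 1$, and $\mathbb I$ denotes an indicator.

### 2.2. The Tandem Queueing System

The model is that of Suk and Wang (2017). Station $j\in[J]$ has one exponential server of rate $\mu_j$ and capacity $K_j=B_j+1$. A state $\mathbf s$ lists the numbers of customers at the stations.

Station $j$ is *active* if $s_j\ge1$ and either $j=J$ or $s_{j+1}<K_{j+1}$. Only active stations serve, which is communication blocking. A state is *open* if $s_1<K_1$. The largest open state is
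$$\bar{\mathbf s}=(K_1-1,K_2,\dots,K_J).$$

Customers arrive in a Poisson stream of rate $\lambda$, with i.i.d. reservation prices. Prices come from a finite set $\mathcal A\subset(0,\infty)$. Quoting $a$ in an open state admits customers at rate $\lambda_a=\lambda\,\mathbb P(\text{reservation price}\ge a)$, which we assume is positive. The utilization is $\rho=\lambda\sum_j1/\mu_j$.

### 2.3. Policies and Performance Metric

A policy $\pi$ maps states to prices. It induces an irreducible chain with generator $Q^\pi$ and stationary law $\eta^\pi$. Its *gain* and *gap* are
$$g^\pi=\sum_{\mathbf s\text{ open}}\eta^\pi(\mathbf s)\,\pi(\mathbf s)\lambda_{\pi(\mathbf s)},\qquad \operatorname{gap}(\pi)=1-\frac{g^\pi}{g^*},\qquad\text{where } g^*=\max_\pi g^\pi .$$
The static policy $\pi_a$ always quotes $a$. Its gain is $a\lambda_a(1-\beta)$, where the *blocking probability* $\beta$ is the stationary probability that $s_1=K_1$. The simple static policy uses a maximizer $a_*$ of $a\lambda_a$.

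A standard drift argument gives an explicit form of the Suk–Wang bound, together with two estimates needed later.

**Proposition 1.** *Suppose $\rho<1$. If customers are admitted at rate $\lambda$ in every open state, then:*

1. *the stationary law satisfies $\eta(\mathbf 0)\ge1-\rho$;*
2. *the mean time to reach $\mathbf 0$ from any state is at most $\sum_jK_j/(\lambda(1-\rho))$;*
3. *$\beta\le\rho^{K_1}$.*

*Consequently, $\operatorname{gap}(\pi_{a_*})\le\rho^{B_1+1}$ in every pricing instance with $\rho<1$.*

*Proof.* Let $w_j=\lambda/(\rho\mu_j)$, so that $\sum_jw_j=1$, and let $W(\mathbf s)=\sum_js_j\sum_{i\ge j}w_i$. An admission raises $W$ by $1$, and a completion at station $j$ lowers it by $w_j$. The last nonempty station is always active, so
$$QW\le\lambda-(\lambda/\rho)\,\mathbb I\{\mathbf s\ne\mathbf 0\}.$$
Stationarity gives (1), and optional stopping gives (2).

By convexity, $\rho^{w_j}\le1-w_j(1-\rho)$. Hence
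$$Q\rho^{-W}\le\lambda(\rho^{-1}-1)\,\rho^{-W}\big(\mathbb I\{\mathbf s=\mathbf 0\}-\mathbb I\{s_1=K_1\}\big).$$
Taking stationary expectations and using $W\ge s_1$ gives (3).

Finally, $g^*\le a_*\lambda_{a_*}$, so the last claim follows by applying (3) with the rate $\lambda_{a_*}\le\lambda$. ∎

### 2.4. The Computational Model

An instance consists of buffer sizes and rational rates, prices and purchase probabilities. Let $L$ be the length of its binary encoding.

A *pricing rule* is a deterministic algorithm that receives an instance and a state and returns a price. It thus defines a policy for each instance, without having to tabulate it. The rule is *efficient* if its running time is polynomial in $L+\sum_jB_j$.

Hardness always refers to polynomial-time Turing reductions with buffer sizes written in unary. The assumption $\mathrm P\ne\mathrm P^{\#\mathrm P}$ is implied by $\mathrm P\ne\mathrm{NP}$.

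## 3. Main Results

### 3.1. Exact Optimality of Static Policies

The first result needs no assumption on $\rho$.

**Theorem 1.** *Let $\eta$ and $\beta$ be the stationary law and blocking probability of $\pi_a$. Then $\pi_a$ is optimal if and only if $a$ maximizes $\lambda_b(b-c)$ over $b\in\mathcal A$ for both*
$$c=a\beta\qquad\text{and}\qquad c=a\,(1-\eta(\mathbf 0)).$$

*Proof.* See Section 4. ∎

### 3.2. Limits of Efficient Dynamic Pricing

**Theorem 2.** *Fix a rational $\rho\in(0,1)$, a number $\varepsilon\in(0,1)$ and an integer $B_0$. Suppose that an efficient pricing rule satisfies*
$$\operatorname{gap}\le\rho^{B_1}\,2^{-B_1^{\varepsilon}}$$
*on every two-price instance with utilization $\rho$, $B_1\ge B_0$ and $L\le B_1^\varepsilon$. Then $\mathrm P=\mathrm P^{\#\mathrm P}$.*

*Proof.* See Section 5. ∎

The prefactor in the Suk–Wang bound depends on the instance. The lower bound allows a large dependence of this kind.

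**Corollary 1.** *Fix a rational $\rho\in(0,1)$, and constants $p\in(0,\rho)$ and $k\ge1$. Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no efficient pricing rule has gap at most $2^{L^k}p^{B_1}$ on all two-price instances with utilization $\rho$.*

*Proof.* Take $\varepsilon=1/(2k)$. If $L\le B_1^\varepsilon$ and $B_1$ is large, then $2^{L^k}p^{B_1}\le2^{\sqrt{B_1}}p^{B_1}\le\rho^{B_1}2^{-B_1^\varepsilon}$. ∎

**Theorem 3.** *For each fixed rational $\rho\in(0,1)$, the following problems are #P-hard on instances with utilization $\rho$ and at most two prices. The accuracy parameter $k$ is given in unary.*

- *(a) Decide whether some static policy is optimal.*
- *(b) Compute $g^*$ to within $2^{-k}$.*
- *(c) Compute to within $2^{-k}$ the stationary probability that the line is empty under a given static price.*

*Proof.* See Section 5. ∎

**Insights.** The simple static policy uses neither the state nor the service rates. Even so, Proposition 1 and Corollary 1 show that its worst-case base $\rho$ is optimal among efficient rules, unless $\mathrm P=\mathrm P^{\#\mathrm P}$. On individual lines the gap can decay faster. The number of stations must be allowed to grow, because for fixed $J$ linear programming gives an efficient rule with gap zero.

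## 4. Proof of the Optimality Criterion

Fix a static price $a$, with generator $Q$, stationary law $\eta$ and blocking probability $\beta$. For two states $\mathbf s$ and $\mathbf x$, put
$$d_j=\sum_{i\le j}(s_i+x_i-K_i),\qquad 0\le j\le J,$$
so that $d_0=0$. Define
$$\kappa(\mathbf s)=\eta\{\mathbf x:\ d_j<0\text{ for all }j\ge1\}.$$
The next lemma shows that the opportunity cost of an admission in state $\mathbf s$ is $c(\mathbf s)=a(1-\kappa(\mathbf s))$.

**Lemma 1.** *For every policy $\pi$,*
$$g^\pi-g^{\pi_a}=\sum_{\mathbf s\text{ open}}\eta^\pi(\mathbf s)\Big[\lambda_{\pi(\mathbf s)}\big(\pi(\mathbf s)-c(\mathbf s)\big)-\lambda_a\big(a-c(\mathbf s)\big)\Big].\tag{1}$$

*Proof.* Let $D(\mathbf s,\mathbf x)=\max_{0\le j\le J}d_j$, and let $E_j$ be the condition that $j$ is the unique maximizer. We apply $Q$ to the first argument of $D$.

A completion at station $j$ lowers $d_j$ by one and leaves the other $d_i$ unchanged. It lowers $D$ by one if $E_j$ holds, and otherwise has no effect on $D$. Under $E_j$ we have $s_j+x_j>K_j$, and also $s_{j+1}+x_{j+1}<K_{j+1}$ if $j<J$. So $E_j$ implies that station $j$ is active in $\mathbf s$.

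An admission raises $d_1,\dots,d_J$ by one. It raises $D$ by one unless $E_0$ holds, in which case $D$ is unchanged. Moreover, $E_0$ implies that $\mathbf s$ is open. Therefore
$$\lambda_a\mathbb I\{\mathbf s\text{ open}\}-\big(QD(\cdot,\mathbf x)\big)(\mathbf s)=\lambda_a\mathbb I\{E_0\}+\sum_{j=1}^J\mu_j\mathbb I\{E_j\}.$$

The right side is symmetric in $\mathbf s$ and $\mathbf x$. Hence the left side also equals $\lambda_a\mathbb I\{\mathbf x\text{ open}\}-(QD(\mathbf s,\cdot))(\mathbf x)$. Average over $\mathbf x\sim\eta$, and set $V(\mathbf s)=\sum_{\mathbf x}\eta(\mathbf x)D(\mathbf s,\mathbf x)$. This gives
$$a\lambda_a\mathbb I\{\mathbf s\text{ open}\}-a\,QV(\mathbf s)=a\lambda_a(1-\beta)=g^{\pi_a}.$$

The admission calculation also shows that $V(\mathbf s+\mathbf e_1)-V(\mathbf s)=1-\kappa(\mathbf s)$ in open states. Since $Q^\pi$ and $Q$ differ only in their admission rates, subtracting $a\,\eta^\pi Q^\pi V=0$ from the definition of $g^\pi$ yields (1). ∎

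*Proof of Theorem 1.* The function $\kappa$ is nonincreasing in each coordinate, with
$$\kappa(\mathbf 0)=1-\beta,\qquad \kappa(\bar{\mathbf s})=\eta(\mathbf 0).\tag{2}$$
So the two costs in the theorem are the smallest and largest values of $c(\mathbf s)$ over open states.

Each bracket in (1) is affine in the cost. If $a$ is a maximizer at both extreme costs, every bracket is nonpositive and $\pi_a$ is optimal. Otherwise, changing the price only at $\mathbf 0$ or only at $\bar{\mathbf s}$ makes (1) positive. ∎

## 5. Proof of the Hardness Results

We first identify a hard Taylor coefficient of a line that we call the *core*. We then put a slow station in front of the core and recover the coefficient from the prices quoted at $\bar{\mathbf s}$.

### 5.1. The Core Line

For $M\ge n\ge2$, the core has $n+2$ stations, with
$$\text{rates }(\alpha,\alpha,z_1,\dots,z_n)\qquad\text{and capacities }(M,1,M,\dots,M).$$
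Let $\zeta(\lambda)$ be the stationary probability that the core is empty under Poisson input of rate $\lambda$.

On the nonempty states, let $Q_0$ be the generator of the service transitions, killed when the core empties, and let $G=(-Q_0)^{-1}$. Let $U$ be the stochastic matrix that adds a customer at the first station if there is room, and otherwise does nothing. Let $\mathbf b$ be the indicator vector of the state $\mathbf e_1$.

The mean busy period is $\mathbf b^\top(-Q_0-\lambda(U-I))^{-1}\mathbf 1$. Hence, for small $\lambda$,
$$\frac1{\zeta(\lambda)}=1+\sum_{k\ge1}c_k\lambda^k,\qquad c_k=\mathbf b^\top\big(G(U-I)\big)^{k-1}G\mathbf 1.\tag{3}$$
The row sums of $G$ are mean clearing times. If all rates are at least $1$, these are at most $M(n+2)^2$. Thus
$$|c_k|\le\big(2M(n+2)^2\big)^k,\tag{4}$$
and (3) holds whenever $2M(n+2)^2\lambda<1$.

The formula for $c_n$ involves at most $n$ customers. The capacities $M$ therefore never bind, and $c_n=c_n(\alpha,\mathbf z)$ does not depend on $M$.

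**Proposition 2.** *Given positive integers $\alpha,z_1,\dots,z_n$ and $m$ in unary, it is #P-hard to compute $c_n(\alpha,\mathbf z)$ to within $2^{-m}$.*

*Sketch of Proof.* The coefficient $c_n$ is a rational function of the rates. Its residue at $z_1+\dots+z_n=0$ is an alternating sum over the orderings of $\mathbf z$. For a suitable curve $\mathbf z(t)$, the leading term of this sum counts the perfect matchings of a given graph. Interpolation from positive rates recovers that term. Sections EC.1–EC.3 give the full proof. ∎

### 5.2. The Pricing Instances

Fix $\rho$, $\varepsilon$ and $B_0$, and take an input of Proposition 2. By increasing $m$, we may assume that $m\ge2\alpha+z([n])\ge n+2$, and that $m$ exceeds any constant depending on $\rho,\varepsilon,B_0$. Constants in $O(\cdot)$ depend only on $\rho$ and $\varepsilon$. Set
$$M=4m,\qquad K=m^{\lceil8/\varepsilon\rceil},\qquad\delta=K^{-M}.$$

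Let $\lambda$ be one of $1/K^2,2/K^2,\dots,M/K^2$. The utilization of the core is then $\rho'\le4m^2/K^2\le K^{-3/2}$. Put $r=\rho-\rho'$, so that $r^K\ge\rho^K/2$.

In front of the core, place a station of capacity $K$ and rate $\mu_1=\lambda/r$. The resulting line has $J=n+3$ stations, $B_1=K-1$ and utilization exactly $\rho$.

The prices are $1$ and $1+u$, where $u>0$, and a reservation price equals each of them with probability $1/2$. Let $Q$ and $\eta$ be the generator and stationary law under the static price $1$. Neither depends on $u$.

**Lemma 2.** $|\eta(\mathbf 0)-(1-r)\zeta(\lambda)|\le\delta$.

*Proof.* Modify the line in two ways. An arrival that finds station 1 full is offered directly to the core. Station 1 is never blocked, and a customer offered to the core is lost if the first core station is full. Call the new generator $\tilde Q$.

Let $\nu(q)\propto r^q$ be a probability distribution on $\{0,\dots,K\}$. Let $Q'$ and $\eta'$ be the generator and stationary law of the core under Poisson input of rate $\lambda$. We claim that $\tilde\eta=\nu\otimes\eta'$ is stationary for $\tilde Q$. Indeed, since $\mu_1\nu(q+1)=\lambda\nu(q)$ for $q<K$, the balance equations at each level $q$, including $0$ and $K$, reduce to $\nu(q)\,\eta'Q'=0$.

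Let $f(\mathbf s)$ be the mean time to reach $\mathbf 0$ under $Q$. Then $Qf=\mathbb I\{\mathbf s=\mathbf 0\}/\eta(\mathbf 0)-1$. The generator $\tilde Q$ adds to $Q$ a transition of rate at most $\lambda$ when station 1 is full, and one of rate at most $\mu_1$ when the first core station is full. The total capacity of the line is at most $2K$. Applying Proposition 1 to the line and to the core gives
$$\Big|\frac{\tilde\eta(\mathbf 0)}{\eta(\mathbf 0)}-1\Big|=\big|\tilde\eta(Q-\tilde Q)f\big|\le\big(\lambda r^K+\mu_1(\rho')^M\big)\frac{2K}{\lambda(1-\rho)}\le\frac\delta2 .$$
Finally, $\tilde\eta(\mathbf 0)=\nu(0)\zeta(\lambda)$ and $|\nu(0)-(1-r)|\le r^K\le\delta/2$. ∎

Call $u$ *valid* if $0<u\le\eta(\mathbf 0)+3K^{-3}$. By Lemma 2, a valid $u$ is at most $1-\rho/2$. It follows that $g^*\le\lambda$. It also follows that $1$ is the better static price, because $\lambda(1+u)/2<\lambda(1-\rho^K)$.

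Say that a policy *errs* if one of the following holds:

- it quotes $1+u$ at $\bar{\mathbf s}$, although $u\le\eta(\mathbf 0)-\delta$;
- it quotes $1$ at $\bar{\mathbf s}$, although $u\ge\eta(\mathbf 0)+\delta$.

**Lemma 3.** *If $u$ is valid, every policy that errs has gap at least $\rho^KK^{-O(m^3)}$.*

*Proof.* Let $H$ be the set of open states in which $\pi$ quotes $1+u$. Formula (1) becomes
$$g^\pi-g^{\pi_1}=\frac\lambda2\sum_{\mathbf s\in H}\eta^\pi(\mathbf s)\big(u-\kappa(\mathbf s)\big).\tag{5}$$

*Step 1: only $\bar{\mathbf s}$ can contribute positively.* For an open state $\mathbf s\ne\bar{\mathbf s}$, both $\mathbf x=\mathbf 0$ and $\mathbf x=\mathbf e_J$ are counted in $\kappa(\mathbf s)$. The balance equation at $\mathbf 0$ and Proposition 1 give
$$\eta(\mathbf e_J)=\frac{\lambda\eta(\mathbf 0)}{\mu_J}\ge\frac{1-\rho}{mK^2}\ge4K^{-3}.$$
Hence $u-\kappa(\mathbf s)\le-K^{-3}\le-\delta$.

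*Step 2: the time to reach $\bar{\mathbf s}$ under $\pi_1$.* Below level $K$, the first queue rises at rate $\lambda$ and falls at rate at most $\mu_1$. By comparison with a birth–death chain, it reaches $K$ from any state in mean time at most $K^2r^{-K}/\lambda$.

At that moment the line has at most $4m^2$ free places. Moving each of them upstream and filling it with an admission takes at most $4m^2J$ transitions in total. Completions at stations $J,J-1,\dots,1$ then lead to $\bar{\mathbf s}$. So a prescribed sequence of at most $\ell=O(m^3)$ transitions reaches $\bar{\mathbf s}$.

Each prescribed transition occurs next with probability at least $\lambda/(m+1)\ge K^{-3}$. Restarting after each failure shows that the mean time to reach $\bar{\mathbf s}$ from any state is at most
$$t_{\max}=K^{3\ell}\,\frac{K^2r^{-K}+\ell}{\lambda}\le\rho^{-K}K^{O(m^3)}.$$

*Step 3: the probability of $H$.* Suppose $\bar{\mathbf s}\in H$, and let $f$ be the mean time to reach $H$. This function is the same under $\pi$ and $\pi_1$, so $f\le t_{\max}$. We have $Q^\pi f=-1$ outside $H$ and $Q^\pi f\le(m+1)t_{\max}$ on $H$. Stationarity gives
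$$\eta^\pi(H)\ge\gamma:=\frac1{1+(m+1)t_{\max}}.$$

*Step 4: the two errors.* In the first kind of error, $\bar{\mathbf s}\in H$ and every factor $u-\kappa(\mathbf s)$ in (5) is at most $-\delta$. So $g^\pi\le g^{\pi_1}-\lambda\delta\gamma/2$.

In the second kind, Step 1 gives $g^\pi\le g^{\pi_1}$, while the policy with $H=\{\bar{\mathbf s}\}$ earns at least $g^{\pi_1}+\lambda\delta\gamma/2$.

Since $g^*\le\lambda$, the gap is at least $\delta\gamma/2$ in both cases. ∎

### 5.3. The Reduction

A *comparison oracle* answers "high" or "low" for each of the above instances with valid $u$. It must satisfy
$$\text{high}\ \Rightarrow\ u>\eta(\mathbf 0)-\delta,\qquad\qquad\text{low}\ \Rightarrow\ u<\eta(\mathbf 0)+\delta .$$

**Lemma 4.** *With a comparison oracle, $c_n$ can be computed to within $2^{-m}$ in time polynomial in $m$. Every queried instance has $L=O(m\log m)$.*

*Proof.* Fix $\lambda$, and query $u=K^{-3},2K^{-3},\dots$ until the answer is "high". The first query is valid, and each later one is valid because the previous answer was "low". There are at most $K^3$ such queries.

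Next, bisect between the last "low" value (or $0$) and the first "high" value until the interval has length at most $\delta$. This determines $\eta(\mathbf 0)$ to within $2\delta$. The numbers $u$ and $\mu_1$ have $O(m\log m)$ bits, and so do the remaining data together.

By Lemma 2 and the bound $\zeta(\lambda)\ge1-\rho'\ge1/2$, we now know $1/\zeta(\lambda)$ to within $O(\delta)$. By (4), $|c_k|\lambda^k\le(32m^4/K^2)^k\le K^{-k}$. Repeating the search for all $M$ values of $\lambda$ therefore gives the values of
$$1+\sum_{1\le k<M}c_kK^{-2k}x^k$$
at $x=1,\dots,M$, each to within $O(\delta)$.

The Lagrange basis polynomials for these nodes have coefficients of absolute value at most $(M+1)!$. Interpolation thus gives $c_n$ with error
$$O\big((M+2)!\,K^{2n-M}\big)=O\big((4m+2)!\,m^{-16m}\big),$$
which is at most $2^{-m}$ for large $m$. ∎

*Proof of Theorem 2.* We have $B_1^\varepsilon\ge m^8/2$, so the queried instances satisfy the restrictions of the theorem. The assumed guarantee is at most $\rho^{K-1}2^{-m^8/2}$. For large $m$, this is smaller than the bound $\rho^K2^{-O(m^3\log m)}$ of Lemma 3.

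The rule therefore never errs, and its quote at $\bar{\mathbf s}$ is a polynomial-time comparison oracle. Lemma 4 and Proposition 2 give $\mathrm P=\mathrm P^{\#\mathrm P}$. ∎

*Proof of Theorem 3.* Take $\varepsilon=1/2$. By Lemma 4 and Proposition 2, it suffices to obtain a comparison oracle from each problem.

(a) For valid $u$, the better static price is $1$. By (2) and (5), it is optimal exactly when $u\le\eta(\mathbf 0)$.

(b) Compare $g^*$ with the optimal gain of the same line under the price set $\{1\}$. The difference is zero if $u\le\eta(\mathbf 0)$. If $u\ge\eta(\mathbf 0)+\delta$, it is at least $\lambda\delta\gamma/2\ge2^{-K^2}$. Accuracy $k=K^2+3$ separates these cases.

(c) Compute $\eta(\mathbf 0)$ to within $\delta/2$ and compare the result with $u$. ∎

## 6. Concluding Comments

In the worst case over lines of a given utilization, the simple static policy attains the best exponential rate available to an efficient pricing rule, unless $\mathrm P=\mathrm P^{\#\mathrm P}$. The hard lines are close to Jackson networks: only one station lacks a buffer.

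The hard instances contain two nearly tied prices, and the lower bound concerns exponentially small gaps. It does not rule out efficient approximation to a fixed accuracy.

Two questions remain open. The first is whether an efficient rule can always improve on $\rho^{B_1}$ by a factor polynomial in $B_1$. The second is whether computing the blocking probability, and hence finding the best static price, is also #P-hard.

# Supporting Proofs

The three sections below prove Proposition 2.

## EC.1. A Residue of the Coefficient $c_n$

**Path expansion.** With at most $n$ customers in the core, the only possible blocking is that of the first station by the second. These two stations act as a single *front server* with Erlang service density $\alpha^2ve^{-\alpha v}$. We call the other $n$ stations the *rear stations* and number them $1,\dots,n$.

Expand each factor $G$ in (3) as a sum over sequences of service completions. This writes $c_n$ as a finite signed sum over paths of at most $n(n+3)$ states. The weight of a path is the product of the service rates it uses, divided by the product of the total service rates of its states. Each total rate has the form
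$$\iota\alpha+z(S),\qquad\iota\in\{0,1\},\quad S\subseteq[n],\quad(\iota,S)\ne(0,\emptyset).\tag{EC.1}$$
So $c_n$ is a rational function of $(\alpha,\mathbf z)$. The total rate $Z=z([n])$ occurs only when each rear station holds one of the $n$ customers.

Let $\Delta(\mathbf z)=\det[z_j^{n-i}]_{j,i}$. For a permutation $\sigma$ of $[n]$, let $Z_k^\sigma=z_{\sigma(1)}+\dots+z_{\sigma(k)}$. Define
$$\Psi(\mathbf z)=\sum_\sigma\operatorname{sgn}(\sigma)\prod_{i=1}^nz_{\sigma(i)}^{\,n-i}\prod_{k=1}^{n-1}(Z_k^\sigma)^{-2}.$$
Call $\mathbf z\in\mathbb R^n$ *balanced* if its entries are distinct, they sum to zero, and no nonempty proper subset of them sums to zero.

**Lemma EC.1.** *If $\mathbf z$ is balanced, then*
$$\lim_{\alpha\to0}\ \alpha^{1-n}\lim_{y\to0}\ y\,c_n(\alpha,\mathbf z+y\mathbf 1)=(-1)^{n+1}\frac{\Psi(\mathbf z)}{\Delta(\mathbf z)}.$$

*Proof.* Call a rational function *regular* if it has a denominator that is a product of factors of three kinds: $\alpha+z(S)$, $z(S)$ with $\emptyset\ne S\ne[n]$, and $z_i-z_j$ with $i\ne j$. For small $\alpha>0$, a regular function contributes nothing to the inner limit.

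We derive an identity of rational functions, so in Steps 1–3 we may take the rates to be positive and the $z_j$ to be distinct.

*Step 1: a determinant martingale.* Let customers $1,\dots,n$ enter the rear stations at fixed times $0\le\tau_1\le\dots\le\tau_n\le T$, and serve them in that order. Let $x_i(t)\in[n+1]$ be the position of customer $i$. We set $x_i=1$ before entry and $x_i=n+1$ after departure. If all $\tau_i$ are zero, we allow any initial positions $x_1\ge\dots\ge x_n$. Put
$$P_k(w)=\prod_{j<k}\Big(1-\frac w{z_j}\Big),\qquad f_{i,t}(w)=w^{n-i}P_{x_i(t)}(w)\,e^{-w(T-\max(t,\tau_i))}.$$
Let $f^{<n}$ denote the Taylor polynomial of $f$ at $0$ through degree $n-1$. Let $\xi$ be either of the linear maps
$$\xi^0(f)=\big(f(z_j)\big)_{j\in[n]},\qquad\xi^1(f)=\big(f(z_j)-f^{<n}(z_j)\big)_{j\in[n]}.$$
Both vanish on every function of the form $w^nP_{n+1}(w)e^{-cw}$. We claim that
$$Y_t=\det\big[\xi(f_{1,t}),\dots,\xi(f_{n,t})\big]$$
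is a martingale on $[0,T]$.

The drift of $Y_t$ has one term for each customer $i$ who has entered. In that term, differentiation in time replaces $f_{i,t}$ by $wf_{i,t}$. There are three cases.

- Customer $i$ is in service at station $k$. The jump term cancels the time derivative, because $z_k(P_{k+1}-P_k)=-wP_k$.
- Customer $i\ge2$ is waiting or has departed. Then $x_{i-1}=x_i$, so $wf_{i,t}=f_{i-1,t}$ and the determinant has two equal columns.
- Customer $i=1$ has departed. Then $\xi(wf_{1,t})=0$.

The drift is therefore zero. Since $Y_t$ is bounded, the claim follows.

Define $h(\mathbf x)=\det[z_j^{n-i}P_{x_i}(z_j)]_{j,i}$, which is zero if any customer has departed. Taking $\xi=\xi^0$ and $T=\tau_n$, with all customers starting in position $1$, gives
$$\mathbb E\,h(\mathbf x(\tau_n))=\det\big[z_j^{n-i}e^{-z_j(\tau_n-\tau_i)}\big]_{j,i}.\tag{EC.2}$$

*Step 2: the mean clearing time.* Now take $\xi=\xi^1$, all $\tau_i=0$, and initial positions $\mathbf x$.

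If customer $n$ has not departed by time $T$, then $f_{n,T}$ is a polynomial of degree less than $n$, and $Y_T=0$. Otherwise all customers have departed. In that case $f_{i,T}$ has degree $2n-i$ and leading coefficient $(-1)^n/\prod_jz_j$. The map $\xi^1$ discards the terms of degree less than $n$, so column operations give $Y_T=(-1)^n\Delta$. Hence
$$\mathbb P_{\mathbf x}(\text{all depart by }T)=\frac{(-1)^nY_0}{\Delta}=\sum_{S\subseteq[n]}q_S(T)\,e^{-z(S)T}.$$

The last equality comes from expanding $Y_0$ by rows, since its $(j,i)$ entry is $e^{-z_jT}z_j^{n-i}P_{x_i}(z_j)$ minus a polynomial in $T$. Each $q_S$ is a polynomial with regular coefficients, and $q_{[n]}=(-1)^nh(\mathbf x)/\Delta$. Letting $T\to\infty$ shows that $q_\emptyset=1$.

Integrating the complementary probability shows that the mean clearing time from $\mathbf x$ is
$$\chi(\mathbf x)=\frac{(-1)^{n+1}h(\mathbf x)}{Z\Delta}+\text{regular}.\tag{EC.3}$$

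*Step 3: the polar part of $c_n$.* Expand the factors $U-I$ in (3). A term containing $-I$ involves fewer than $n$ customers, so it is regular.

The remaining term is $\mathbf b^\top(GU)^{n-1}G\mathbf 1$. To interpret it, use $G=\int_0^\infty e^{vQ_0}\,dv$. Send $n$ customers into the empty core with interarrival times $\mathbf v\in\mathbb R_+^{n-1}$. Let $E$ be the event that the core does not empty between the first and last arrivals. The term equals
$$\int\mathbb E_{\mathbf v}\big[\mathbb I\{E\}\cdot(\text{time from the last arrival until the core empties})\big]\,d\mathbf v .$$

Let $\tau_i$ now be the time at which customer $i$ leaves the front server, and split the time in this integral at $\tau_n$. Before $\tau_n$, no state has total rate $Z$. By the path expansion, the part before $\tau_n$ is therefore regular. For the same reason, so is each weight
$$\omega(\mathbf x)=\int\mathbb P_{\mathbf v}\big(E,\ \mathbf x(\tau_n)=\mathbf x\big)\,d\mathbf v .$$
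The part after $\tau_n$ equals $\sum_{\mathbf x}\omega(\mathbf x)\chi(\mathbf x)$.

Outside $E$, some customer has departed by time $\tau_n$, so $h(\mathbf x(\tau_n))=0$. Hence
$$\sum_{\mathbf x}\omega(\mathbf x)h(\mathbf x)=\int\mathbb E_{\mathbf v}\,h(\mathbf x(\tau_n))\,d\mathbf v .$$
The times $\tau_i$ are independent of the rear service times, so we may condition on them and apply (EC.2). Expanding that determinant and using (EC.3), we obtain
$$c_n=\frac{(-1)^{n+1}}{Z\Delta}\sum_\sigma\operatorname{sgn}(\sigma)\Big(\prod_iz_{\sigma(i)}^{\,n-i}\Big)\Phi_\sigma+\text{regular},\tag{EC.4}$$
where
$$\Phi_\sigma=\int\mathbb E_{\mathbf v}\exp\Big(-\sum_{k<n}Z_k^\sigma(\tau_{k+1}-\tau_k)\Big)\,d\mathbf v .$$

*Step 4: the front server.* To evaluate $\Phi_\sigma$ at positive rates, classify histories by the numbers $k_i$ of arrivals strictly inside the $i$-th front service. These numbers determine which services follow an idle period.

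Set $Z_0^\sigma=0$. An idle period before service $i\ge2$ contributes the factor $1/Z_{i-1}^\sigma$. Service $i$ contributes the factor
$$\int_0^\infty\alpha^2ve^{-\alpha v}\,\frac{v^{k_i}}{k_i!}\,e^{-Z_{i-1}^\sigma v}\,dv=\frac{(k_i+1)\alpha^2}{(\alpha+Z_{i-1}^\sigma)^{k_i+2}}.$$
So $\Phi_\sigma$ is a finite sum of products of these factors. In particular it is regular, and (EC.4) is an identity of rational functions.

Now let $\mathbf z$ be balanced. As $\alpha\to0$, each product has order $\alpha^{2(n-1)-k_1}$. We have $k_1\le n-1$, with equality only for the pattern in which all later customers arrive during the first service. Therefore
$$\lim_{\alpha\to0}\alpha^{1-n}\Phi_\sigma=n\prod_{k<n}(Z_k^\sigma)^{-2}.$$
At the point $\mathbf z+y\mathbf 1$ we have $Z=ny$. Substituting into (EC.4) proves the lemma. ∎

## EC.2. Encoding Perfect Matchings

Take a bipartite graph with $e$ edges and no isolated vertices. Label the vertices on each side $1,\dots,k$, and put $R=2k+2$. Create $3e$ *items*, each carrying two integers $(\theta,b)$:

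- For each edge $(p,q)$, create one item $(-2,\,-Rp-R^2q)$.
- For each left vertex $p$, create $\deg p$ copies $(1,\,Rp+\phi)$.
- For each right vertex $q$, create $\deg q$ copies $(1,\,R^2q-\phi)$.

One copy of each vertex is *marked* and has $\phi=1$. The other copies have $\phi=0$. Both coordinates sum to zero over all items.

Call a triple of items *good* if both coordinates sum to zero over it. The first coordinate forces a good triple to contain one edge and two vertex copies. The sum of the second coordinates is then $a_0+a_1R+a_2R^2$ with $|a_0|,|a_1|<R$, and it vanishes only if $a_0=a_1=a_2=0$. So the good triples are exactly those consisting of an edge and one copy of each of its endpoints, with the two copies both marked or both unmarked.

In a partition of the items into good triples, the edges that receive marked copies form a perfect matching. Given the matching, the unmarked copies of each vertex can be assigned freely to its other edges. If the graph has $\mathcal M$ perfect matchings, the number of partitions is therefore
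$$\mathcal M\prod_{\text{vertices }v}(\deg v-1)!\,.\tag{EC.5}$$

Number the items $1,\dots,3e$. Set $\gamma_1=1-3e$, and $\gamma_i=1$ for $i\ge2$. With $n=6e$, assign to item $i$ the two polynomials
$$z_{2i-1}(t)=t^4+it^3+\theta_it^2+b_it+\gamma_i,\qquad z_{2i}(t)=-t^4-it^3 .$$

**Lemma EC.2.** *The vector $\mathbf z(t)$ is balanced for all large $t$, and*
$$\lim_{t\to\infty}t^{\,32e-2n(n-1)}\,\Psi(\mathbf z(t))=C_e\,\mathcal M\prod_v(\deg v-1)!\,,$$
*where*
$$C_e=24^e\,9^{1-e}(e-1)!\sum_{j=1}^e\big[(j-1)!\,(e-j)!\big]^{-2}>0.$$

*Proof.* The polynomials are distinct and sum to zero. Consider a subset containing the odd-indexed polynomials of the items in $A$ and the even-indexed polynomials of the items in $A'$. Its sum is
$$(|A|-|A'|)\,t^4+\Big(\sum_{i\in A}i-\sum_{i\in A'}i\Big)t^3+\theta(A)\,t^2+b(A)\,t+\gamma(A).\tag{EC.6}$$
We have $\gamma(A)=0$ only if $A$ is empty or contains all items. So (EC.6) is the zero polynomial only for the empty and full subsets. This proves the first claim.

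*Degrees.* Fix $\sigma$ and apply (EC.6) to its $n-1$ proper partial sums.

- The $3e$ partial sums of odd length have degree $4$.
- The $2e$ partial sums of length $2j$ with $3\nmid j$ have degree at least $2$. Indeed, if the coefficient of $t^4$ vanishes, then $|A|=j$ and $\theta(A)\equiv j\not\equiv0\pmod 3$.
- The other $e-1$ partial sums are nonzero, so they have degree at least $0$.

The term of $\sigma$ in $\Psi$ therefore has degree at most $4\binom n2-2(12e+4e)=2n(n-1)-32e$.

Equality holds exactly when two conditions are met. The coefficients of $t^4$ and $t^3$ must vanish at every even length. Those of $t^2$ and $t$ must also vanish at every length divisible by six. Taking differences of partial sums, the first condition says that positions $2j-1$ and $2j$ hold the two polynomials of one item. The second then says that the items, in this order, form consecutive good triples.

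*Signs.* Consider such a permutation $\sigma$. Permuting whole pairs is even. Reversing one pair changes the sign of $\sigma$. It also changes the sign of the leading coefficient of $\prod_iz_{\sigma(i)}^{n-i}$, since the negative member of the pair moves from an even exponent to an odd one. So the signed numerator always has leading coefficient $+1$, and there is no cancellation.

*Weights.* Fix a partition into good triples, and sum the leading coefficients over the permutations that produce it.

- Partial sums of odd length have leading coefficient $\pm1$. The orientations of the pairs therefore contribute $2^{3e}$.
- The six orders within one triple contribute $2(\tfrac14+1+\tfrac14)=3$ in total.
- Suppose the triple containing item 1 comes $j$-th. The constant partial sums at the ends of the first $e-1$ triples then have a product of absolute value $3^{e-1}(j-1)!\,(e-j)!$. The other triples can be ordered in $(e-1)!$ ways.

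Each partition thus contributes $C_e$. The lemma follows from (EC.5). ∎

## EC.3. Proof of Proposition 2

We reduce from counting perfect matchings. A graph with an isolated vertex has none, so we may use the construction of Section EC.2. Let
$$F(\alpha,t,y)=c_n\big(\alpha,\ \mathbf z(t)+y\mathbf 1\big).$$

**A common denominator.** Let $C$ be the sum of the absolute values of all coefficients of $z_1(t),\dots,z_n(t)$. Let $\mathcal P$ be the set of integer polynomials in $t$ of degree at most $4$ with coefficients in $[-C,C]$. Both $C$ and $|\mathcal P|$ are polynomially bounded in $e$, and $\mathcal P$ contains every subset sum of $\mathbf z(t)$. Put
$$\mathcal D=\Big[\alpha\prod_{\iota\in\{0,1\}}\ \prod_{j=1}^n\ \prod_{P\in\mathcal P}\big(\iota\alpha+jy+P(t)\big)\Big]^{n(n+3)}.$$
By the path expansion and (EC.1), $\mathcal DF$ is an integer polynomial in three variables. Its degree is less than $\Gamma=\deg\mathcal D+4n(n+3)+1$, which is polynomially bounded in $e$.

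**Interpolation.** Consider the integer grid
$$1\le\alpha\le\Gamma,\qquad1\le t\le\Gamma,\qquad 5C\Gamma^4<y\le5C\Gamma^4+\Gamma .$$
At each grid point, all service rates and all linear factors of $\mathcal D$ are polynomially bounded positive integers. In particular, $\mathcal D$ has polynomially many bits there.

At each point, request $c_n$ to within $2^{-m}$, where $m$ is the least integer with $2^{-m}<1/(2\mathcal D)$. Multiplying by $\mathcal D$ and rounding gives the integer $\mathcal DF$ exactly. Interpolation on the grid then recovers the polynomial $\mathcal DF$ in polynomial time.

**Reading off the count.** We now have $F$ as a quotient of two explicit polynomials. The limits in Lemma EC.1 are obtained from their lowest-order coefficients, first in $y$ and then in $\alpha$. Multiplying by $(-1)^{n+1}\Delta(\mathbf z(t))$ gives $\Psi(\mathbf z(t))$ as an explicit rational function of $t$. Lemma EC.2 then yields $\mathcal M$. Since computing $\mathcal M$ is #P-hard (Valiant 1979), Proposition 2 follows. ∎
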